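# Closed-Loop Identification of Well-Conditioned POMDPs Can Take $(1/\varepsilon)^{2^{\Theta(S^2)}}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a POMDP with $S$ states, a full-rank observation matrix and invertible, positive transition matrices. Under randomized exploration, $N$ samples give error $\widetilde{\mathcal O}(N^{-1/2})$. Russo, Metelli and Restelli recently stated the same rate for deterministic belief-based policies. We give a two-state counterexample, in which the model is not identifiable. We then show that assuming identifiability does not restore the rate. For every $S=10n-3$, we construct a POMDP with at most $2S^4$ actions and a deterministic belief-based policy that identifies it. All the usual conditioning, coverage and mixing parameters are polynomial in $S$. Yet every valid confidence set has, with constant probability, diameter $\Omega(S^{-2}N^{-1/\mu})$, where $\mu=2^{n^2+1}$. Conversely, whenever a policy identifies a POMDP of this class, independent trajectories of a sufficient fixed length give diameter $\mathcal O(N^{-1/49^{S^2}})$, with instance-dependent constants. The worst-case exponent of the sample complexity is therefore $2^{\Theta(S^2)}$. Both bounds come from a reduction to finding rank-one projections in a linear space of matrices.

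## 1 Introduction

Model-based algorithms for average-reward Partially Observable Markov Decision Processes (POMDPs) estimate the observation and transition models, surround them with a confidence set, and plan optimistically. The standard estimation guarantees need actions that are randomized or fixed in advance [2, 3, 4]. Such exploration costs reward, so one would like to learn from the deterministic belief-based policies that the agent plays anyway.

Russo, Metelli and Restelli [1] propose to do so. Their Theorem 5.4 states that, under rank and ergodicity conditions, the estimation error decays as the inverse square root of the number of times each action is played. Their regret analysis rests on this statement. However, a belief-based action depends on the observations that the estimator uses, and this feedback can cancel the information they carry. We therefore ask: *how accurately can a well-conditioned POMDP be estimated from the data of a deterministic belief-based policy?*

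**Contributions.** For POMDPs with a full-rank observation matrix and invertible, positive transitions, we prove the following.

- Theorem 5.4 of [1] is false. No estimator is consistent under its hypotheses, already with two states, actions and observations (Section 5.1).
- Closed-loop data constrain the model through a linear space of matrices. Up to one auxiliary state, every space containing the diagonal matrices arises from a well-conditioned closed loop (Section 5.2).
- **Main result.** Among closed loops that do identify the model, the worst-case sample complexity of a confidence set of diameter $\varepsilon\to0$ is $(1/\varepsilon)^{2^{\Theta(S^2)}}$. The lower bound uses $\mathcal O(S^4)$ actions and holds with or without restarts. The upper bound uses restarts, and its exponent is independent of the numbers of actions and observations (Section 6).
- On a two-state instance, an algorithm with expected regret $R$ cannot guarantee parameter error below order $(1+R)^{-1/2}$ (Section 6.1).

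For example, with $27$ states the rate can be no better than $N^{-1/1024}$. Under uniformly random actions, the same POMDP is learned from $\widetilde{\mathcal O}(\mathrm{poly}(S)/\varepsilon^2)$ samples [4]. The loss is due entirely to the policy.

## 2 Preliminaries

We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, and $\sigma_S$ for the $S$-th singular value. The vector $u$ is the uniform distribution, and $U=u\mathbf 1^\top$. The diagonal of a matrix $M$ is $\operatorname{diag}M$, and $\operatorname{Diag}(x)$ is the diagonal matrix built from $x$.

**Partially Observable MDP.** A POMDP $\mathcal Q$ has $S\ge2$ states, $A$ actions and $O$ observations. It is given by a column-stochastic $\mathbb O\in\mathbb R^{O\times S}$, row-stochastic matrices $\mathbb T_a\in\mathbb R^{S\times S}$ and an initial distribution $\nu$. At step $t$ the agent sees $o_t\sim\mathbb O(\cdot|s_t)$ and picks $a_t$. Then $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$. Primes mark the quantities of a second model $\mathcal Q'$, which always has the same $S$, $A$ and $O$.

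**Beliefs.** Let $D_o=\operatorname{Diag}(\mathbb O(o|\cdot))$. The *prediction* $q_t$ is the law of $s_t$ given the history before $o_t$. The *belief* $b_t$ also conditions on $o_t$. Thus $q_0=\nu$ and

$$b_t=b(q_t,o_t):=\frac{D_{o_t}q_t}{(\mathbb Oq_t)_{o_t}},\qquad q_{t+1}=\mathbb T_{a_t}^\top b_t. \tag{1}$$

If all entries of $\mathbb O$ are at least $p$, the denominator is at least $p$, so

$$\|b(q,o)-b(\tilde q,o)\|\le (2/p)\|q-\tilde q\|. \tag{2}$$

**Policies.** A policy maps histories to actions, possibly at random. It is *deterministic belief-based* for $\mathcal Q$ if $a_t=\pi(b_t)$, with $b_t$ computed in $\mathcal Q$. When it runs in another environment, it remains the same map from histories to actions. We call $(\mathcal Q,\pi)$ a *closed loop*, and write $\mathbb P_H$ for the law of its first $H$ observations and actions.

## 3 Related Works

**Parameter Recovery.** Spectral estimators reach the parametric rate under stochastic memoryless policies [2] and under open-loop exploration [3]. Zhang et al. [4] obtain it, up to logarithms, for likelihood methods under randomized memoryless or blockwise policies. Shaw et al. [5] study the similarity transformations that remain undetermined under random exploration when rank conditions fail. In our instances all rank conditions hold.

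**Lower Bounds.** Chen et al. [6] prove polynomial lower bounds for policy learning in revealing POMDPs. Jajoo [7] and Luo et al. [8] show that off-policy evaluation under history-dependent logging can be exponentially hard in the horizon. In [8], the dependence on accuracy remains $\varepsilon^{-2}$. Slow polynomial rates are known for finite mixtures whose components merge [9]. We know of no earlier result giving such rates for identifiable, well-conditioned POMDPs.

**Feedback and Identifiability.** It is classical that feedback can destroy identifiability in linear systems [10] and controlled Markov chains [11]. Trade-offs between regret and estimation are known for linear-quadratic control [12] and bandits [13]. Propositions 5.1 and 6.4 are POMDP versions of these phenomena.

**Algebraic Tools.** Repeated squaring is the standard source of large Łojasiewicz exponents [14]. Our packing of $n^2$ squarings into one matrix product is in the spirit of Strassen's degeneration of matrix multiplication to a diagonal tensor [15]. The upper bound uses an inequality of Gwoździewicz [16].

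Table 1: Estimation under Assumptions 4.1–4.3.

| Data-collecting policy | Accuracy after $N$ samples | Reference |
|---|---|---|
| Memoryless, all action probabilities positive | $\widetilde{\mathcal O}(N^{-1/2})$ | [2, 4] |
| Deterministic belief-based | no consistent estimator in general | Proposition 5.1 |
| Deterministic belief-based, identifying, with restarts | $N^{-2^{-\Theta(S^2)}}$ in the worst case | Theorems 6.1, 6.2 |

## 4 Problem Formulation

We adopt the model assumptions of [1], including the positivity condition of its regret analysis.

**Assumption 4.1 (Weakly Revealing).** $\sigma_S(\mathbb O)>0$.

**Assumption 4.2 (Invertibility).** Every $\mathbb T_a$ is invertible.

**Assumption 4.3 (Positivity).** Every entry of every $\mathbb T_a$ is positive.

The bound in [1] also requires *per-action ergodicity*: there is a unique limiting state-action distribution, and it gives every state positive probability given each played action.

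That bound scales with $1/\zeta$, defined as follows. In the limiting regime, condition on $a_t=a$. Let $\omega^{(a)}$ be the law of $s_t$ and $C^{(a)}$ the joint law of $(o_{t+1},o_{t-1})$. Let the *view matrices* $V_1^{(a)},V_2^{(a)},V_3^{(a)}$ be the laws of $o_{t-1},o_t,o_{t+1}$ given $s_t$. Then

$$\zeta=\min_a\sigma_S(C^{(a)})\Big[\min_{a,s}\sqrt{\omega^{(a)}_s}\ \min_{a,i}\sigma_S(V_i^{(a)})\Big]^3 .$$

Our hard instances satisfy a quantitative form of these conditions. We have not optimized the constants.

**Definition 4.4 (Well-Conditioned Loop).** A closed loop is *well conditioned* if:

1. $\sigma_S(\mathbb O)\ge1/4$ and $\sigma_S(\mathbb T_a)\ge10^{-4}S^{-5/2}$, and all entries of these matrices are at least $1/(4S)$;
2. the policy is run by a finite automaton in which every action can follow every observation;
3. the Markov chain of (state, automaton node, observation) has all 40-step transition probabilities at least $(4S)^{-40}$.

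Such a loop mixes in polynomial time, and every triple $(s,o,a)$ has inverse-polynomial frequency.

**Learning Objective.** We measure error up to relabeling of the states:

$$d(\mathcal Q,\mathcal Q')=\min_{\Pi}\max\Big\{\|\mathbb O\Pi-\mathbb O'\|_F,\ \max_a\|\Pi^\top\mathbb T_a\Pi-\mathbb T'_a\|_F\Big\},$$

where $\Pi$ ranges over permutation matrices. A policy $\pi$ *identifies* $\mathcal Q$ if every $\mathcal Q'$ with the same trajectory law under $\pi$ has $d(\mathcal Q,\mathcal Q')=0$.

A *dataset of size $N$* consists of one or more independent trajectories of $\pi$, started from $\nu$, whose prescribed lengths sum to at most $N$. A confidence set is *valid* on a class of models if, for each model in the class, it contains that model with probability at least $0.9$. We seek valid sets of small diameter, which is what the optimistic algorithm of [1] needs.

## 5 What Closed-Loop Data Determine

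### 5.1 The Multi-View Model under Feedback

The analysis in [1, Section 5.1] takes $o_{t-1},o_t,o_{t+1}$ to be independent given $(s_t,a_t)$, and takes $V_2^{(a)}=\mathbb O$. Both properties can fail, because $a_t$ depends on $o_{t-1}$ and $o_t$. No other estimator can close this gap.

**Proposition 5.1.** *For each $\alpha\in[1/2,1)$ there is a POMDP $\mathcal Q_\alpha$ with $S=A=O=2$ and $\sigma_2(\mathbb O)=\alpha$ that satisfies Assumptions 4.1–4.3. A single policy is deterministic belief-based for all of them, is per-action ergodic and has $\zeta>0$. It plays each action with frequency at least $0.47$, and its trajectory law does not depend on $\alpha$.*

*Proof.* States, actions and observations take values $\pm1$. Put $\kappa=1/20$ and

$$\mathbb O(o|s)=\frac{1+\alpha os}2,\qquad \mathbb T_a(s'|s)=\frac{1+\lambda_ass'}2,\qquad \lambda_a=\frac{\kappa(1+a\kappa)}{\alpha^2+a\kappa}\in\Big[\frac1{20},\frac14\Big].$$

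Let $\mathbb E[s_0]=\kappa/\alpha$ and $o_{-1}=1$. The policy is $a_t=o_to_{t-1}$.

Let $m_t$ and $\hat s_t$ be the means of $q_t$ and $b_t$. Then $\hat s_t=(m_t+\alpha o_t)/(1+\alpha m_to_t)$ and $m_{t+1}=\lambda_{a_t}\hat s_t$. By induction,

$$m_t=\frac{\kappa}{\alpha}o_{t-1},\qquad \hat s_t=\alpha_{a_t}o_t,\qquad\text{where }\alpha_a=\frac{\alpha^2+a\kappa}{\alpha(1+a\kappa)}.$$

Hence the observations form a Markov chain with $\mathbb E[o_t|o_{t-1}]=\kappa o_{t-1}$, whatever the value of $\alpha$. Action $a$ has frequency $(1+a\kappa)/2$.

Since $\alpha_{+1}>\alpha>\alpha_{-1}>0$, the policy is the belief-based rule "play $+1$ if and only if $|\hat s_t|>\alpha$". From any initial belief this rule agrees with $a_t=o_to_{t-1}$ for $t\ge2$, because $|m_t|\le1/4<\alpha$ for $t\ge1$. The chain $(s_t,o_{t-1},o_t)$ has positive two-step transitions, which gives per-action ergodicity.

By sign symmetry, $\omega^{(a)}=u$. The view matrices have smallest singular values $\alpha_a$, $\alpha_a$ and $\alpha\lambda_a$, and $\sigma_2(C^{(a)})=\kappa/2$. Thus $\zeta>0$. ∎

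Theorem 5.4 of [1] would make one sequence of estimates converge to two different observation matrices, so it is false. The natural repair is to assume identifiability, which we study next.

### 5.2 Rank-One Projections in a Subspace

Let $\mathcal E_{o,a}$ be the span of the predictions $q(h)$ over all histories $h$ for which $(h,o,a)$ has positive probability. We call $\pi$ *spanning* if $\sum_oD_o\mathcal E_{o,a}=\mathbb R^S$ for every $a$.

A *relation* of action $a$ is a family of vectors $x_o\in\mathcal E_{o,a}$ with $\sum_oD_ox_o=0$. Its matrix is

$$\Lambda=\sum_ox_oe_o^\top\mathbb O\in\mathbb R^{S\times S},$$

and the relation says exactly that $\operatorname{diag}\Lambda=0$. Define

$$\mathcal W(\mathcal Q,\pi)=\{M:\operatorname{tr}(\Lambda M)=0\text{ for every relation of every action}\}.$$

For invertible $G$, let $P_s(G)=Ge_se_s^\top G^{-1}$. We call $G$ *admissible* if $\mathbf 1^\top G=\mathbf 1^\top$, the entries of $\mathbb OG$ and $G^{-1}\nu$ are nonnegative, and $P_s(G)\in\mathcal W(\mathcal Q,\pi)$ for all $s$.

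**Theorem 5.2.** *Let Assumptions 4.1–4.3 hold and let $\pi$ be any policy.*

*(a) If $\pi$ identifies $\mathcal Q$, then $\pi$ is spanning.*

*(b) If $\pi$ is spanning, every $\mathcal Q'$ with the same trajectory law has $\mathbb O'=\mathbb OG$ for an admissible $G$. If this $G$ is a permutation matrix, then $d(\mathcal Q,\mathcal Q')=0$.*

*(c) If $\pi$ is spanning, every admissible $G$ close enough to $I$ arises from such a $\mathcal Q'$.*

The proof is in Appendix A. If every $\mathcal E_{o,a}$ equals $\mathbb R^S$, then $\mathcal W$ is the space of diagonal matrices and only permutations are admissible. This is the simultaneous diagonalization behind spectral methods. Deterministic feedback can produce far larger spaces.

**Theorem 5.3.** *Let $S\ge7$ and index the states by $0,\dots,S-1$. Let $\mathcal W\subseteq\mathbb R^{S\times S}$ be a linear space that contains the diagonal matrices, and whose members have no nonzero off-diagonal entry in row $0$ or column $0$. Then there are a POMDP with $O=S$ and $A\le2S^4$ and a spanning, deterministic belief-based policy such that $\mathcal W(\mathcal Q,\pi)=\mathcal W$. The loop is well conditioned, and $\zeta\ge S^{-C}$ for an absolute constant $C$.*

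The construction, given in Appendix B, keeps the belief in a finite set. Most actions are played at exactly $S$ independent beliefs, so they give no relation. Each remaining action is played at $S+1$ beliefs, which we place to give one prescribed relation.

## 6 The Worst-Case Estimation Rate

**Theorem 6.1 (Lower Bound).** *Let $n\ge1$, $S=O=10n-3$ and $\mu=2^{n^2+1}$. There are a POMDP $\mathcal Q$ with $A\le2S^4$ and a deterministic belief-based policy $\pi$ for it with the following property. For every $N\ge1$, there is a POMDP $\mathcal Q_N$ with the same initial distribution such that:*

1. *$\pi$ identifies both $\mathcal Q$ and $\mathcal Q_N$, and both loops are well conditioned;*
2. *$d(\mathcal Q,\mathcal Q_N)\ge\varepsilon_N:=N^{-1/\mu}/(2000S^2)$;*
3. *the two laws of any dataset of size $N$ are within $1/10$ in total variation.*

*Moreover, $\zeta\ge S^{-C}$ for $\mathcal Q$, and for $\mathcal Q_N$ when $N$ is large, with $C$ an absolute constant.*

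By Le Cam's two-point argument, every estimator has error at least $\varepsilon_N/2$ with probability at least $0.45$ on one of the two models. Likewise, take a confidence set that is valid merely on identifiable, well-conditioned models. Under $\mathcal Q$ it contains both models with probability at least $0.7$, and its diameter is then at least $\varepsilon_N$.

The proof, in Appendix C, encodes in $\mathcal W$ a system that behaves like

$$x_2=x_1^2,\quad x_3=x_2^2,\quad\dots,\quad x_m^2=0,\qquad m=n^2 .$$

Its only solution is zero, which gives identifiability. But taking $x_1=\theta$ leaves a residual of order only $\theta^{2^m}$. The next theorem shows that the resulting exponent has the largest possible order.

**Theorem 6.2 (Upper Bound).** *Let Assumptions 4.1–4.3 hold and let $\pi$ be any policy that identifies $\mathcal Q$. For every sufficiently large $H$ there is $C=C(\mathcal Q,\pi,H)$ such that every POMDP $\mathcal Q'$ satisfies*

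$$d(\mathcal Q,\mathcal Q')\le C\,\|\mathbb P_H-\mathbb P'_H\|^{2/49^{S^2}}.$$

*Consequently, $\lfloor N/H\rfloor$ trajectories of length $H$ give a confidence set that is valid on all POMDPs. Under $\mathcal Q$, its diameter is $\mathcal O(N^{-1/49^{S^2}})$ with probability at least $0.9$.*

The proof is in Appendix D. Define the *exponent* of $(\mathcal Q,\pi)$ as the infimum of the $e>0$ for which some datasets of size $N$ and valid confidence sets achieve diameter $\mathcal O(N^{-1/e})$ with probability at least $0.9$ under $\mathcal Q$. The two theorems give the following.

**Corollary 6.3.** *Let $e^*(S)$ be the supremum of the exponent over identifying closed loops with at most $S$ states that satisfy Assumptions 4.1–4.3. For $S\ge7$,*

$$2^{\lfloor(S+3)/10\rfloor^2+1}\le e^*(S)\le49^{S^2}.$$

*The same bounds hold if the supremum is restricted to well-conditioned, deterministic belief-based loops.*

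### 6.1 Estimation under a Regret Budget

The policy of Theorem 6.1 is not designed to maximize reward. An optimal policy can also hide the model. Given a reward $r(o)$ with optimal average $\rho^*$, let $\mathcal R_T=T\rho^*-\sum_{t<T}r(o_t)$.

**Proposition 6.4.** *There are $c>0$ and a POMDP $\mathcal Q$ with $S=A=O=2$ with the following property. Let any algorithm have expected regret $R$ on $\mathcal Q$ at horizon $T$. Then it plays each action at least $T/4-\mathcal O(1+R)$ times in expectation. Yet some $\mathcal Q'$ with $d(\mathcal Q,\mathcal Q')\ge c/\sqrt{1+R}$ induces a law of the $T$ steps within $1/10$ in total variation. Both models satisfy Assumptions 4.1–4.3 with absolute constants.*

The proof is in Appendix E. Thus an algorithm with expected regret $\widetilde{\mathcal O}(\sqrt T)$ cannot guarantee parameter error below $\widetilde\Omega(T^{-1/4})$, although it plays both actions linearly often. This does not rule out $\sqrt T$ regret. It rules out the confidence radii from which [1] derives it.

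## 7 Conclusions and Future Directions

Rank conditions, fast mixing and action counts do not control the estimation error under deterministic feedback. With identifiability added, the worst-case sample-complexity exponent is $2^{\Theta(S^2)}$. Our hard instances are finely tuned and use polynomially many actions. We leave open the worst-case exponent for a fixed number of actions, and for policies that are uniquely optimal.

## Appendix Organization

- Sections A and B prove Theorems 5.2 and 5.3.
- Sections C, D and E prove Theorems 6.1 and 6.2 and Proposition 6.4.
- Section F contains a comparison lemma and the two cited inequalities.

Throughout, $K=G^{-1}$, except where $K$ is an independent variable in Section D.

## A Proof of Theorem 5.2

We use two observations. First, if $\mathbb O'=\mathbb OG$ and $\Lambda=\sum_ox_oe_o^\top\mathbb O$, then

$$\Big(\sum_oD'_oKx_o\Big)_s=(K\Lambda G)_{ss}=\operatorname{tr}(\Lambda P_s(G)). \tag{3}$$

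Second, suppose that $\mathbb O'=\mathbb OG$, $\nu'=K\nu$ and

$$\mathbb T_a'^\top D'_oKx=K\mathbb T_a^\top D_ox\qquad\text{for all }o,a\text{ and }x\in\mathcal E_{o,a}. \tag{4}$$

Induction in (1) gives $q'(h)=Kq(h)$ on all histories of positive probability. Hence the two trajectory laws agree.

**(a)** Suppose $w\ne0$ is orthogonal to $\sum_oD_o\mathcal E_{o,a}$. For distinct states $s,s'$, add $\theta(e_s-e_{s'})w^\top$ to $\mathbb T_a^\top$. By Assumption 4.3, this is a POMDP for small $\theta$, and its trajectory law is unchanged. Only finitely many of these models are relabelings of $\mathcal Q$.

**(b)** Since $\pi$ is spanning and $\mathbb T_a$ is invertible, the predictions $q(h)$ span $\mathbb R^S$. Equality of the laws gives $\mathbb O'q'(h)=\mathbb Oq(h)$. So $\mathbb O'$ and $\mathbb O$ have the same $S$-dimensional range, and $\mathbb O'=\mathbb OG$ with $G$ invertible. It follows that $\mathbf 1^\top G=\mathbf 1^\top$ and $q'(h)=Kq(h)$. In particular $K\nu=\nu'\ge0$, and (1) gives (4).

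The right-hand sides of (4) span $\mathbb R^S$, so $\mathbb T'_a$ is invertible. Summing (4) over a relation now gives $\sum_oD'_oKx_o=0$. By (3), $G$ is admissible.

If $G$ is a permutation, relabel $\mathcal Q'$ so that $G=I$. Then (4) and the spanning property give $\mathbb T'_a=\mathbb T_a$.

**(c)** Put $\mathbb O'=\mathbb OG$ and $\nu'=K\nu$. For each $a$, choose $x_j\in\mathcal E_{o_j,a}$ such that the vectors $D_{o_j}x_j$ form a basis. For $G$ near $I$, the vectors $D'_{o_j}Kx_j$ also form a basis. Define $\mathbb T'_a$ by imposing (4) on it.

For any other $x\in\mathcal E_{o,a}$, expanding $D_ox$ in the first basis gives a relation. By (3), $D'_oKx$ has the same coefficients in the second basis. So (4) holds in full.

Finally, $\mathbf 1^\top K\mathbb T_a^\top D_ox=(\mathbb Ox)_o=\mathbf 1^\top D'_oKx$, so the rows of $\mathbb T'_a$ sum to one. Its entries are positive by continuity. ∎

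## B Proof of Theorem 5.3

Identify states and observations with $\mathbb Z_S$. Set

$$\mathbb O=\tfrac12(I+U),\qquad\gamma=\frac1{1000S},\qquad\xi=\frac{\gamma}{8S},\qquad\beta_j=(1-\gamma)u+\gamma e_j,\qquad\nu=\beta_0 .$$

Then $\mathbb O^{-1}=2I-U$, $\|\mathbb O^{-1}\|\le3$, $\sigma_S(\mathbb O)=1/2$ and $b(u,o)=\mathbb Oe_o$. The Lipschitz constant in (2) is $4S$.

Let $\mathcal L=\{\Lambda:\operatorname{tr}(\Lambda M)=0\text{ for all }M\in\mathcal W\}$. Its members have zero diagonal. It contains every zero-diagonal matrix supported on row $0$ and column $0$.

**Step 1: The automaton.** Each node will be a prediction vector. There are $S$ *hubs* $\mathsf h_k$, all with label $0$. The other nodes form groups of $S$ nodes, labeled by $j\in\mathbb Z_S$:

- a *tree group* $\{\beta_{wj}\}_j$ for each word $w$ over $\mathbb Z_S$ of length $0,1,2$ or $3$;
- a *probe group* $\{\mathsf p_{k,i,j}\}_j$ for each $(k,i)\in\mathbb Z_S^2$;
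- an *exit group* $\{\mathsf x_{k,j}\}_j$ for each $k\in\mathbb Z_S$.

The actions are the pairs $(g,c)$ of a group $g$ and a shift $c\in\mathbb Z_S$. There are at most $2S^4$ of them.

At the node of group $g$ with label $j$, observation $o$ triggers action $(g,o-j)$. We call these (node, observation) pairs *regular*. Each action has exactly one regular pair per observation. At hub $\mathsf h_k$, observation $i$ triggers the *test action* $((k,i),0)$ of probe group $(k,i)$.

The successor of $(\mathsf h_k,i)$ is $\mathsf x_{k,i}$. The successor of $(\beta_w,o)$ with $|w|\le3$ is $\beta_{wo}$. Every other pair with observation $o$ has successor $\beta_o$, with the following exceptions. Assign to each probe and each hub its own action $(w,c)$, where $|w|=3$ and $w$ does not end in $11$. This is possible because $S^4-S^2\ge S^3+S$. Redirect to that probe or hub the regular pair of this action whose observation equals its label.

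A node with label $j$ is thus entered only after observation $j$. Also,

$$\text{the word }111o\text{ leads from every }\beta_j\text{ to }\beta_o. \tag{5}$$

Every node reaches $\beta_1$ within 4 steps on a run of ones, and $\beta_1$ reaches every node within 9 steps. There are closed walks at $\beta_1$ of length 4 and, through a probe, of length 9. Every integer at least $24$ is a nonnegative integer combination of $4$ and $9$. So any two nodes are joined by a walk of length exactly 37.

Conditions 2 and 3 of Definition 4.4 therefore hold in every environment whose observation and transition entries are at least $1/(4S)$.

**Step 2: Hubs and probes.** Choose distinct $\xi_k\in[\xi/4,\xi/2]$ and put $\mathsf h_k=(1-\xi_k)u+\xi_ke_0$. Given a matrix $\Lambda_{k,i}\in\mathcal L$, define scalars $\lambda_j$ and vectors $\mathsf p_{k,i,j}$ with coordinate sum one by

$$\mathsf h_ke_i^\top-\Lambda_{k,i}\mathbb O^{-1}=\sum_j\lambda_j\,\mathsf p_{k,i,j}\,e_j^\top . \tag{6}$$

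This is well defined when the column sums $\lambda_j$ of the left-hand side are nonzero. Since $\operatorname{diag}\Lambda_{k,i}=0$,

$$D_i\mathsf h_k=\sum_j\lambda_jD_j\mathsf p_{k,i,j}. \tag{7}$$

Consider first the nonzero matrix

$$\Lambda^0_{k,i}=\xi_k\big(e_0e_i^\top\mathbb O-\mathbb O(i|0)\mathbf 1e_0^\top\big)\in\mathcal L .$$

For this choice, the left-hand side of (6) is $u\lambda^\top$, where

$$\lambda=(1-\xi_k)e_i+S\xi_k\mathbb O(i|0)(2e_0-u).$$

All $\lambda_j$ are nonzero, $\lambda_0$ and $\lambda_i$ are positive, and all probes equal $u$. We take $\Lambda_{k,i}\in\mathcal L$ so close to $\Lambda^0_{k,i}$ that these signs persist, $0<\|\Lambda_{k,i}\|_F\le1$, and all probes are within $\xi/8$ of $u$.

A generic such choice has two further properties.

- The $S^2$ matrices $\Lambda_{k,i}$ span $\mathcal L$, because $\dim\mathcal L\le S^2$.
- All probes are distinct. To see this, add $e_0z^\top\mathbb O$ to $\Lambda^0_{k,i}$, where $z$ is small and $z^\top\mathbb Oe_0=0$. The result lies in $\mathcal L$. Given $j'\ne j$, we can take $z_j\ne0=z_{j'}$. This moves $\mathsf p_{k,i,j}$, but neither $\mathsf p_{k,i,j'}$ nor any other group. So each equality between two probes is a proper algebraic condition.

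**Step 3: Transitions.** The remaining nodes will be probability vectors within $\xi$ of $\beta_j$, where $j$ is their label. All nodes are then within $3\gamma$ of $u$.

For an action $a$, let column $o$ of $B_a$ be the belief at its regular pair with observation $o$. Let column $o$ of $R_a$ be the successor of that pair. Define

$$\mathbb T_a^\top=R_aB_a^{-1}.$$

By (2), $\|B_a-\mathbb O\|\le12S\gamma\le1/6$, so $\|B_a^{-1}\|\le6$. The columns of $\mathbb T_a^\top$ sum to one, and

$$\|\mathbb T_a^\top-U\|=\|(R_a-U)B_a^{-1}\|\le18\gamma. \tag{8}$$

In particular, all entries of $\mathbb T_a$ exceed $1/(2S)$.

The matrix $R=[\beta_j]_j$ has inverse $(I-(1-\gamma)U)/\gamma$, of norm at most $2/\gamma$. Replacing one column of $R$ by $u=Ru$ multiplies this bound by at most $2S$. Each $R_a$ is within $\xi$ of $R$ or of such a modification. Hence

$$\|R_a^{-1}\|\le8S/\gamma=8000S^2, \tag{9}$$

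and $\sigma_S(\mathbb T_a)\ge S^{-5/2}/8000$.

We now place the remaining nodes. The matrix of a test action $a=((k,i),0)$ depends only on the probes and the $\beta_j$. So we may define $\mathsf x_{k,i}=\mathbb T_a^\top b(\mathsf h_k,i)$. Comparing with the pair $(\mathsf p_{k,i,i},i)$ and using (2) and (8),

$$\|\mathsf x_{k,i}-\beta_i\|\le18\gamma\cdot4S\cdot2\xi\le\xi .$$

At the unperturbed choice $\Lambda^0$, all test actions have the same invertible matrix $\mathbb T_a^\top=R\mathbb O^{-1}$. The exits are then distinct from each other and from the $\beta_j$. This persists if the neighborhoods in Step 2 are small enough. Finally, choose the remaining tree nodes distinct from each other and from all other nodes.

**Step 4: The policy is belief-based.** By construction, $q_t$ always equals the current node. Distinct pairs have distinct beliefs. Indeed, $b(\cdot,o)$ is injective, the belief $b(q,o)$ at a node $q$ is within $12S\gamma$ of $\mathbb Oe_o$, and the columns of $\mathbb O$ are at distance $1$. So the action is a function of $b_t$.

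Extend this function to the simplex by using the nearest reachable belief. By (2) and (8), the distance to the set of reachable beliefs shrinks by a factor $72S\gamma<1/2$ at each step. From any initial belief, the policy therefore follows the automaton after finitely many steps. In particular, the limiting distribution does not depend on the initial belief.

**Step 5: Relations.** Each $B_a$ is invertible, so $\pi$ is spanning and non-test actions have no nonzero relation. A test action has a one-dimensional space of relations. It is spanned by (7), whose matrix is $\Lambda_{k,i}$. These matrices span $\mathcal L$, so $\mathcal W(\mathcal Q,\pi)=\mathcal W$.

**Step 6: The constant $\zeta$.** In stationarity, condition on $a_t=a$. Let $w_o\ge(4S)^{-40}$ be the probabilities of the regular pairs. For a test action, let $w_*$ be the probability of the hub pair and put $y=B_a^{-1}b(\mathsf h_k,i)$. For other actions, put $w_*=0$.

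Up to a column permutation, the joint laws of $(s_t,o_t)$ and $(s_t,o_{t-1})$ are

$$B_a\big(\operatorname{Diag}(w)+w_*ye_i^\top\big)\quad\text{and}\quad B_a\big(\operatorname{Diag}(w)+w_*ye_0^\top\big).$$

Here $\|y\|\le6$, and $y_0,y_i>0$ by (7). Each bracket is diagonal outside one column, and its diagonal entries are at least $\min_ow_o$. Its inverse thus has norm at most $7/\min_ow_o^2$. This bounds $\sigma_S(V_1^{(a)})$ and $\sigma_S(V_2^{(a)})$ below by an inverse polynomial.

Moreover, $V_3^{(a)}=\mathbb O\mathbb T_a^\top$, the matrix $C^{(a)}$ is $V_3^{(a)}$ times the second joint law, and $\omega_s^{(a)}\ge(4S)^{-40}$. Hence $\zeta\ge S^{-C}$. ∎

## C Proof of Theorem 6.1

### C.1 A Subspace That Performs $n^2$ Squarings

**Lemma C.1.** *Let $S=10n-3$ and $m=n^2$. There is a space $\mathcal W$ as in Theorem 5.3 with the following properties.*

*(a) If $\mathbf 1^\top G=\mathbf 1^\top$ and all $P_s(G)$ lie in $\mathcal W$, then $G$ is a permutation matrix.*

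*(b) For $0<\theta\le1/(2n)$, there is an invertible $G$ that fixes $e_0$ and $u$, has $\mathbf 1^\top G=\mathbf 1^\top$, and satisfies*

$$\|G-I\|\le S\theta,\qquad\|G-I\|_F\ge\theta,\qquad\max_s\operatorname{dist}_F(P_s(G),\mathcal W)\le(2\theta)^{2^m}/8 .$$

*Proof.* **The polynomial system.** Take variables $x_{ij}$ with $1\le i,j\le n$, and read out-of-range variables as zero. Put

$$F_{ij}(x)=\sum_{l=1}^nx_{il}\,x_{i+j-l,\,l}.$$

The term $l=j$ is $x_{ij}^2$. Every other term has a factor that comes after $x_{ij}$ in lexicographic order: the first factor if $l>j$, and the second if $l<j$. Renumber variables and polynomials as $1,\dots,m$ in this order, and consider

$$x_{k+1}=F_k(x)\quad(k<m),\qquad F_m(x)=0. \tag{10}$$

We have $F_m=x_m^2$. If all variables after $x_k$ vanish, equation $k$ reads $x_k^2=0$. By backward induction, (10) has only the zero solution.

Now let $\tau_1=\theta$ and $\tau_{k+1}=2\tau_k^2$. This sequence is nonincreasing, and $2\tau_k=(2\theta)^{2^{k-1}}$. On the box $\{x_1=\theta,\ |x_k|\le\tau_k\}$,

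$$|F_k(x)|\le\tau_k^2+n\theta\tau_{k+1}\le\tau_{k+1}.$$

So the map $x\mapsto(\theta,F_1(x),\dots,F_{m-1}(x))$ preserves the box. Brouwer's theorem gives a point $x^\theta$ in the box that solves the first $m-1$ equations. It satisfies $0\le F_m(x^\theta)\le(2\theta)^{2^m}/4$.

**Encoding by matrix inversion.** Let $V$ be the ordered set of $5n-2$ vertices

$$\mathsf r_1,\dots,\mathsf r_n,\quad\mathsf m_1,\dots,\mathsf m_n,\quad\mathsf l_1,\dots,\mathsf l_{n-1},\quad\mathsf c_2,\dots,\mathsf c_{2n}.$$

Its arcs are $\mathsf r_i\to\mathsf m_j$, $\mathsf m_j\to\mathsf c_{i+j}$, $\mathsf r_i\to\mathsf l_i$ and $\mathsf r_{i+1}\to\mathsf l_i$. We impose the following homogeneous linear conditions on matrices $X,Y\in\mathbb R^{V\times V}$.

- (E0) $X$ is supported on the diagonal and the arcs, and $Y$ is upper triangular.
- (E1) $X(\mathsf r_i,\mathsf m_j)=-Y(\mathsf m_j,\mathsf c_{i+j})$ for all $i,j$.
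- (E2) $Y(\mathsf r_i,\mathsf c_{i+j})=-Y(\mathsf r_i,\mathsf m_{j+1})$ for all $i$ and all $j<n$.
- (E3) For $i<n$: $\ Y(\mathsf r_i,\mathsf c_{i+n})=-Y(\mathsf r_i,\mathsf l_i)$, $\ X(\mathsf r_i,\mathsf l_i)=X(\mathsf r_{i+1},\mathsf l_i)$, and $Y(\mathsf r_{i+1},\mathsf l_i)=Y(\mathsf r_{i+1},\mathsf m_1)$.
- (E4) $Y(\mathsf r_n,\mathsf c_{2n})=0$.

Each scalar equation is *local*: for some vertex $v$, it involves only column $v$ of $X$ and row $v$ of $Y$.

Suppose $X=I+J$, with $J$ supported on the arcs, and $Y=X^{-1}$. Then $Y=I-J+J^2$, and $J^2$ is supported on pairs $(\mathsf r_i,\mathsf c_k)$. Put $x_{ij}=J(\mathsf r_i,\mathsf m_j)$. Condition (E1) says that $J(\mathsf m_j,\mathsf c_{i+j})=x_{ij}$, and then $Y(\mathsf r_i,\mathsf c_{i+j})=F_{ij}(x)$.

Conditions (E2) and (E3) now say that the first $m-1$ equations of (10) hold, and that both arcs into $\mathsf l_i$ carry $x_{i+1,1}$. Condition (E4) is the last equation of (10). Thus (E1)–(E4) force $X=I$.

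**The space.** The states are $0$ and the pairs $(v,\sigma)\in V\times\{\pm1\}$, ordered by $v$. Use the orthonormal basis

$$e_0,\qquad f_v=\frac{e_{v,+}+e_{v,-}}{\sqrt2},\qquad g_v=\frac{e_{v,+}-e_{v,-}}{\sqrt2}.$$

Let $\mathcal W$ consist of the matrices that, in this basis, have the form

$$\begin{pmatrix}c&0&0\\0&\Gamma&Y\\0&X&Z\end{pmatrix},$$

where $\Gamma$ is diagonal, $Z$ is upper triangular, $\operatorname{diag}Z=\operatorname{diag}\Gamma$, $\operatorname{diag}X=\operatorname{diag}Y$, and (E0)–(E4) hold.

In the original basis, the entry at $((v,\sigma),(w,\sigma'))$ is $\frac12(\Gamma+\sigma X+\sigma'Y+\sigma\sigma'Z)_{vw}$. So every member of $\mathcal W$ is upper triangular there, with diagonal entries $\Gamma_{vv}+\sigma X_{vv}$. The space contains all diagonal matrices, and it has the required zeros in row and column $0$.

**Proof of (a).** Each $P_s=P_s(G)$ is triangular with eigenvalues $1,0,\dots,0$, and $\sum_sP_s=I$. After permuting the columns of $G$, we may assume $\operatorname{diag}P_s=e_s$. Since $P_0$ has rank one, $P_0=e_0e_0^\top$.

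For $s=(v,\sigma)$, the blocks of $P_s$ satisfy $c=0$, $\Gamma=\frac12e_ve_v^\top$ and $X_{vv}=Y_{vv}=\sigma/2$. Since $P_s$ has rank one, its $(f,g)$ part is

$$\frac12\begin{pmatrix}e_v\\ \phi_{v,\sigma}\end{pmatrix}\begin{pmatrix}e_v^\top&\psi_{v,\sigma}^\top\end{pmatrix},\qquad\phi_{v,\sigma}(v)=\psi_{v,\sigma}(v)=\sigma .$$

The off-diagonal blocks of $\sum_sP_s=I$ give $\phi_{v,-}=-\phi_{v,+}$ and $\psi_{v,-}=-\psi_{v,+}$. The last block then gives $\sum_v\phi_{v,+}\psi_{v,+}^\top=I$.

Hence the blocks $X,Y$ of the matrix $2\sum_vP_{v,+}\in\mathcal W$ have unit diagonal and satisfy $XY=I$. As shown above, $X=Y=I$. Therefore $P_s=e_se_s^\top$ for all $s$, so $G$ is diagonal. Its columns sum to one, so $G=I$.

**Proof of (b).** Build $X=I+J$ from $x^\theta$, so that $X$ and $Y=X^{-1}$ satisfy (E0)–(E3). Let $G$ be block diagonal with blocks $1,I,X$, that is,

$$G=I+\sum_{v,w}J_{vw}\,g_vg_w^\top .$$

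It fixes $e_0$ and $u$, and $\mathbf 1^\top G=\mathbf 1^\top$. Also, $\|G-I\|=\|J\|\le S\theta$ and $\|G-I\|_F=\|J\|_F\ge\theta$.

We have $P_0=e_0e_0^\top$, and the $(f,g)$ part of $P_{v,\sigma}$ is

$$\frac12\begin{pmatrix}e_ve_v^\top&\sigma e_ve_v^\top Y\\ \sigma Xe_ve_v^\top&Xe_ve_v^\top Y\end{pmatrix}.$$

The last block is upper triangular and has the same diagonal as the first. By locality, the off-diagonal blocks inherit (E0)–(E3). Only (E4) can fail, and only for $v=\mathsf r_n$. The offending entry has size $F_m(x^\theta)/2$ and occurs in no other equation. Setting it to zero gives a member of $\mathcal W$. ∎

### C.2 The Two Models

Let $(\mathcal Q,\pi)$ be the loop of Appendix B for the space of Lemma C.1. By Theorem 5.2(b) and Lemma C.1(a), $\pi$ identifies $\mathcal Q$.

Put $\theta=N^{-1/\mu}/(1000S^2)$ and take $G$ from Lemma C.1(b). Then $\|G-I\|\le\gamma$, $\|K-I\|\le2\gamma$ and $K\nu=\nu$.

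**The alternative.** Let $\mathbb O'=\mathbb OG=\frac12(G+U)$. Its entries exceed $1/(4S)$, and $\sigma_S(\mathbb O')>1/4$. For every permutation matrix $\Pi$,

$$\|\mathbb O\Pi-\mathbb O'\|_F=\tfrac12\|\Pi-G\|_F\ge\theta/2=\varepsilon_N. \tag{11}$$

For each node $q$, the vector $Kq$ is a probability vector within $5\gamma$ of $u$. Since $\mathbb O'Kq=\mathbb Oq$,

$$\|b'(Kq,o)-b(q,o)\|\le2S\|D'_oKq-D_oq\|\le6S\gamma .$$

Let $B'_a$ have the columns $b'(Kq,o)$, taken over the regular pairs $(q,o)$ of $a$. Define

$$\mathbb T_a'^\top=KR_aB_a'^{-1}.$$

As in (8), $\|B_a'^{-1}\|\le6$, the columns of $\mathbb T_a'^\top$ sum to one, and $\|\mathbb T_a'^\top-U\|\le30\gamma<1/(16S)$. By (9), $\sigma_S(\mathbb T'_a)>10^{-4}S^{-5/2}$. With $\nu'=\nu$, this defines a POMDP $\mathcal Q'$ that satisfies condition 1 of Definition 4.4 strictly. By Step 1 of Appendix B, its loop is well conditioned.

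**Indistinguishability.** We apply Lemma F.1 with $p=1/(4S)$. The defect $\delta_t$ vanishes at regular pairs, by the definition of $\mathbb T'_a$. At a hub pair $(\mathsf h_k,i)$ with action $a$, put

$$z=D'_iK\mathsf h_k-\sum_j\lambda_jD'_jK\mathsf p_{k,i,j}.$$

By (3) and (6), $z_s=\operatorname{tr}(\Lambda_{k,i}P_s(G))$. Since $\Lambda_{k,i}\in\mathcal L$ and $\|\Lambda_{k,i}\|_F\le1$, Lemma C.1(b) gives $|z_s|\le(2\theta)^{\mu/2}/8$. By (7),

$$\mathbb T_a'^\top D'_iK\mathsf h_k=K\mathbb T_a^\top D_i\mathsf h_k+\mathbb T_a'^\top z .$$

Dividing by $(\mathbb O\mathsf h_k)_i\ge1/(2S)$ gives $\delta_t\le2S\|z\|\le S^2(2\theta)^{\mu/2}/4$.

Divergences add over independent trajectories, and $\mu\ge4$. So every dataset of size $N$ has

$$\mathrm{KL}\le S^5N(2\theta)^\mu=S^5(500S^2)^{-\mu}<1/50 .$$

By Pinsker's inequality, the total variation is strictly below $1/10$.

**Making the alternative identifiable.** Keep $\mathbb O'$, $\nu$ and the automaton, and treat the transition matrices as variables. Fix a node, and a word $w$ that leads to it from $\beta_1$. By (5), the $S$ observation words $111\,o\,1111\,w$, for $o\in\mathbb Z_S$, all end at this node. The determinant of their $S$ unnormalized predictions is a polynomial in the transition entries.

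This polynomial is not identically zero on the stochastic matrices. To see this, give all actions the same positive invertible matrix. The predictions are then $MD'_oq$, for one invertible $M$ and one positive $q$. They are independent because $\mathbb O'$ is invertible.

Hence an arbitrarily small generic perturbation of the $\mathbb T'_a$ makes these determinants nonzero at every node. Then all $\mathcal E_{o,a}$ equal $\mathbb R^S$, only permutations are admissible, and Theorem 5.2(b) gives identifiability.

Let $\mathcal Q_N$ be such a perturbation. We take it small enough to preserve the strict conditioning bounds, and the total variation bound for each of the finitely many dataset shapes. Inequality (11) is unaffected. This proves items 1–3.

Finally, we may arrange that $\mathcal Q_N\to\mathcal Q$. The stationary law of a primitive finite chain is continuous in its transition probabilities, so $\zeta(\mathcal Q_N)\to\zeta(\mathcal Q)$. ∎

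## D Proof of Theorem 6.2

By Theorem 5.2(a), $\pi$ is spanning. Let $\mathcal H$ be the finite set of positive-probability histories $(o_0,a_0,\dots,o_{t-1},a_{t-1})$ with $t<H$. Take $H$ so large that each $\mathcal E_{o,a}$ is spanned by predictions $q(h)$ with $(h,o,a)\in\mathcal H$. The predictions on $\mathcal H$ then span $\mathbb R^S$.

Put $\eta=\|\mathbb P_H-\mathbb P'_H\|$. Since $d$ is bounded, we may assume that $\eta$ is small. All constants below depend only on $(\mathcal Q,\pi,H)$.

**Step 1: Approximate admissibility.** Taking conditional probabilities gives $\mathbb O'q'(h)=\mathbb Oq(h)+\mathcal O(\eta)$ on $\mathcal H$. Fix $S$ histories whose predictions form a basis, and define $K$ by $Kq(h)=q'(h)$ on them. Then $K$ is bounded, $\mathbf 1^\top K=\mathbf 1^\top$ and $\mathbb O'K=\mathbb O+\mathcal O(\eta)$.

Hence $\sigma_S(\mathbb O')$ and $\sigma_S(K)$ are bounded below. With $G=K^{-1}$,

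$$\mathbb O'=\mathbb OG+\mathcal O(\eta),\qquad q'(h)=Kq(h)+\mathcal O(\eta)\quad(h\in\mathcal H).$$

By (1), identity (4) holds up to $\mathcal O(\eta)\|x\|$. Applying it to pairs whose vectors $D_ox$ form a basis bounds $\sigma_S(\mathbb T'_a)$ below.

Fix relation matrices $\Lambda_1,\dots,\Lambda_r$ that span all the others. Summing the approximate form of (4) over each relation, and using (3), gives $\operatorname{diag}(K\Lambda_jG)=\mathcal O(\eta)$.

**Step 2: Localization.** Along any sequence with $\eta\to0$, every limit point of $(\mathcal Q',K)$ satisfies $\mathbb O'=\mathbb OG$, $\nu'=K\nu$ and (4) exactly. It therefore has the trajectory law of $\mathcal Q$. By identifiability and Assumption 4.1, its $G$ is a permutation matrix. So, for small $\eta$ and after relabeling $\mathcal Q'$, the pair $(G,K)$ lies in any prescribed neighborhood of $(I,I)$.

**Step 3: The exponent.** Treat $G$ and $K$ as $2S^2$ independent variables. Define the quartic

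$$f(G,K)=\|KG-I\|_F^2+\|G^\top\mathbf 1-\mathbf 1\|_2^2+\sum_j\|\operatorname{diag}(K\Lambda_jG)\|_2^2$$

and the polyhedron $\mathcal C=\{(G,K):\mathbb OG\ge0,\ K\nu\ge0\}$. The zeros of $f$ in $\mathcal C$ correspond to the admissible matrices. By Theorem 5.2(c) and identifiability, $(I,I)$ is isolated among them.

Near $(I,I)$, the set $\mathcal C$ is a translate of a polyhedral cone. By Carathéodory's theorem, this cone is a finite union of cones with linearly independent generators $v_1,\dots,v_k$, where $k\le2S^2$. For each of them, the polynomial

$$y\mapsto f\Big((I,I)+\sum_iy_i^2v_i\Big)$$

has degree at most 8 and an isolated zero at the origin. By Proposition F.2, it is at least $c\|y\|_2^{49^{S^2}+1}$ near the origin. Since $\|\sum_iy_i^2v_i\|_2=\mathcal O(\|y\|_2^2)$, we get

$$f\big((I,I)+z\big)\ge c'\|z\|_2^{49^{S^2}}\qquad\text{for small }z\text{ with }(I,I)+z\in\mathcal C .$$

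Our pair $(G,K)$ violates the inequalities of $\mathcal C$ by $\mathcal O(\eta)$. By Proposition F.3, it is within $\mathcal O(\eta)$ of a point of $\mathcal C$. By Step 1, $f=\mathcal O(\eta^2)$ at that point. Therefore

$$\|G-I\|+\|K-I\|=\mathcal O\big(\eta^{2/49^{S^2}}\big).$$

Step 1 transfers this bound to $\mathbb O'-\mathbb O$. The approximate form of (4) and the spanning property transfer it to $\mathbb T'_a-\mathbb T_a$.

**Step 4: The confidence set.** Let $\widehat{\mathbb P}$ be the empirical law of $L=\lfloor N/H\rfloor$ trajectories. In every model, $\mathbb E\|\widehat{\mathbb P}-\mathbb P_H\|_2^2\le1/L$. By Markov's inequality, the set

$$\{\mathcal Q':\|\mathbb P'_H-\widehat{\mathbb P}\|_2^2\le10/L\}$$

is valid. When it contains $\mathcal Q$, all its members have $\eta=\mathcal O(N^{-1/2})$. ∎

## E Proof of Proposition 6.4

States, actions and observations take values $\pm1$. Let $\lambda=1/100$, $\nu=u$ and

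$$\mathbb O(o|s)=\frac{1+os/2}2,\qquad\mathbb T_a(s'|s)=\frac{1+\lambda ass'}2,\qquad r(o)=\frac{1+o}2 .$$

The mean of $q_t$ is at most $\lambda$ in absolute value. So the mean $\hat s_t$ of $b_t$ has the sign of $o_t$, and $|\hat s_t|\ge2/5$. Under every policy, $\mathbb E[o_t\hat s_t]=\mathbb E[o_ts_t]=1/2$. Therefore

$$\mathbb E[r(o_{t+1})]=\frac12+\frac\lambda4\mathbb E[a_t\hat s_t]=\frac12+\frac\lambda8-\frac\lambda2\mathbb E\big[|\hat s_t|\mathbf 1\{a_t\ne o_t\}\big].$$

Thus $a_t=o_t$ is optimal, and the expected number of steps $t\le T-2$ with $a_t\ne o_t$ is at most $500R$. Each observation has probability at least $1/4$ at every step. This gives the claim on action counts.

For small $\theta>0$, put

$$G=\begin{pmatrix}1+\theta&-\theta\\-\theta&1+\theta\end{pmatrix},\qquad\mathbb O'=\mathbb OG,\qquad\mathbb T_a'^\top=K\mathbb T_a^\top D_aG(D'_a)^{-1},\qquad\nu'=u .$$

The columns of $\mathbb T_a'^\top$ sum to one, since $\mathbf 1^\top D_aG=\mathbf 1^\top D'_a$. All parameters are within $\mathcal O(\theta)$ of those of $\mathcal Q$, and $d(\mathcal Q,\mathcal Q')\ge\theta$.

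Lemma F.1 applies with $p=1/5$. The defect is zero when $a_t=o_t$ and is $\mathcal O(\theta)$ otherwise. So $\mathrm{KL}=\mathcal O(\theta^2R)$. Take $\theta=c/\sqrt{1+R}$ with $c$ small, and apply Pinsker's inequality. ∎

## F Auxiliary Results

**Lemma F.1 (Comparison of Two Filters).** *Let $\mathbb O'=\mathbb OG$ have all entries at least $p$. Let $\nu'=K\nu$, and let $\|\mathbb T_a'^\top-U\|\le p/4$ for all $a$. Run any policy in $\mathcal Q$, and suppose that $Kq_t$ is always a probability vector. Define the defect $\delta_t=\|\mathbb T_{a_t}'^\top b'(Kq_t,o_t)-Kq_{t+1}\|$. Then*

$$\mathrm{KL}(\mathbb P_H\,\|\,\mathbb P'_H)\le\frac4p\,\mathbb E\sum_{t\le H-2}\delta_t^2 .$$

*Proof.* Put $\Delta_t=\|q'_t-Kq_t\|$, so that $\Delta_0=0$. The matrix $U$ annihilates differences of probability vectors. By (2), the map $q\mapsto\mathbb T_a'^\top b'(q,o)$ is therefore $\frac12$-Lipschitz.

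Hence $\Delta_{t+1}\le\Delta_t/2+\delta_t$. Squaring gives $\Delta_{t+1}^2\le\Delta_t^2/2+2\delta_t^2$, and summing gives $\sum_{t<H}\Delta_t^2\le4\sum_{t\le H-2}\delta_t^2$.

The policy is the same in both models. By the chain rule, the divergence equals $\mathbb E\sum_{t<H}\mathrm{KL}(\mathbb O'Kq_t\,\|\,\mathbb O'q'_t)$. Each term is at most the corresponding $\chi^2$ divergence, which is at most $\Delta_t^2/p$. ∎

**Proposition F.2 (From [16]).** *If a real polynomial $f$ of degree $D$ in $k$ variables has an isolated zero at the origin, then $|f(y)|\ge c\|y\|_2^{(D-1)^k+1}$ near the origin, for some $c>0$.*

**Proposition F.3 (From [17]).** *For a nonempty polyhedron $\{x:Mx\le v\}$, there is a constant $C$ such that every $x$ is within distance $C\|(Mx-v)_+\|$ of the polyhedron.*
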